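\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathbb{E}_{\mathbf{x}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}

\title{Convergence of Stochastically-Descending Unrolled Networks
by Summing the Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unrolled network can be trained so that each layer shrinks the average
gradient norm of an objective, up to a margin and except with a small
probability. Hadou, NaderiAlizadeh, and Ribeiro proved that such a network
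reaches a near-optimal region almost surely. Their proof passes through two
auxiliary processes, the Robbins--Siegmund theorem, and Fatou's lemma. We
give a proof that needs none of these and consists of adding up the
constraints. The sum telescopes. Taken to a fixed depth, it gives the bound
in expectation; taken to the first layer that enters the region, it gives
the bound almost surely. The resulting constant is smaller than the original
one. A short variation removes the failure probability from the almost-sure
bound altogether, which leaves the best possible constant.
\end{abstract}

\section{Introduction}

Iterative solvers come with convergence proofs, whereas neural networks are
fast and adapt to data. \emph{Algorithm unrolling} seeks both advantages by
turning each iteration of a solver into a trainable layer
\cite{gregor,monga}. Once the parameters are learned, however, the
convergence proof of the solver no longer applies.

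Hadou, NaderiAlizadeh, and Ribeiro \cite{hadou} recover a guarantee by
constraining each layer to reduce the average gradient norm by a factor
$1-\epsilon$. With finitely many training samples, each constraint holds only
up to a margin $\zeta$ and with probability $1-\delta$ \cite{chamon}. Their
main result \cite[Theorem~III.2]{hadou} says that, for an $M$-Lipschitz
objective, the best gradient norm along the network is nevertheless, on
average and in the limit, at most
\begin{equation}\label{eq:eta}
  \eta := \frac{1}{\epsilon}\Big(\zeta+\frac{\delta M}{1-\delta}\Big).
\end{equation}

Earlier proofs of this bound rely on martingale theory. The one in
\cite{hadou} builds two truncated processes, verifies a supermartingale
inequality by cases, and invokes the Robbins--Siegmund theorem
\cite{robbins}. It then extracts a lower limit from a convergent series and
finishes with Fatou's lemma. Supermartingale arguments also underlie the
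versions for federated learning \cite{surf} and for transformers
\cite{porras}, and the recent extension to constrained problems
\cite[Lemma~2]{dual} presents its proof as following the earlier
stochastic-descent analysis. A related recurrence result for networks of
agents is in \cite{eksin}. For the bound in expectation alone, a short route
is implicit in \cite[Appendix~B]{hadou}, where a scalar recursion is iterated
to obtain a rate. That recursion does not by itself control individual
realizations.

A separate literature bounds hitting times by summing expected one-step
changes. This \emph{additive drift} argument goes back to Foster
\cite{foster}; see also \cite{heyao,lengler,kotzing}, and see Hajek
\cite{hajek} for exponential test functions. We borrow both ideas and claim
neither as new. No theorem from these works is invoked, since the
computation we need fits in one display.

The purpose of this paper is to show that the theorem of \cite{hadou} follows
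from the plain sum of its constraints. We make three contributions.
\begin{itemize}
\item We separate the two meanings that the theorem can have and state the
hypothesis that goes with each (Section~\ref{sec:assumptions}).
\item We prove both, with a constant below $\eta$, from a single telescoping
identity (Section~\ref{sec:guarantees}).
\item We show that the optimal almost-sure constant is $\zeta/\epsilon$
(Section~\ref{sec:size}). The main proof does not depend on this addition.
\end{itemize}

\section{Problem Formulation}\label{sec:formulation}

Let $f(\cdot\,;\x)$ be a differentiable objective indexed by an input $\x$.
From an initial point $\y_0$, an unrolled network computes
\[
  \y_l=\phi(\y_{l-1}+\mathbf{n}_l,\x;\mathbf{W}_l),\qquad l\geq1,
\]
where $\mathbf{W}_l$ are trained weights and $\mathbf{n}_l$ is optional
noise. The weights, which depend on the training set, and the noise are
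defined on a probability space $(\Omega,\F,P)$ with expectation $\E$. We
write $\Ex$ for the average over an independent test pair $(\x,\y_0)$. The
noise may instead be averaged inside $\Ex$, with no change in what follows.
All maps are assumed measurable.

Fix $\epsilon,\delta\in(0,1)$, $M>0$, and $\zeta\geq0$. The margin $\zeta$ is
written $\zeta(N,\delta)$ in \cite{hadou}, where $N$ is the sample size.
Define random variables on $\Omega$ by
\begin{align}
  Z_l &:= \Ex\|\nabla f(\y_l;\x)\|,\\
  C_l &:= Z_l-(1-\epsilon)Z_{l-1},\\
  R_l &:= \Ex\Big[\min_{0\leq k\leq l}\|\nabla f(\y_k;\x)\|\Big].
\end{align}
The descending constraint at layer $l$ asks that $C_l$ be nonpositive on
average. The theorem of \cite{hadou} assumes that each constraint is met up
to $\zeta$ with probability $1-\delta$, and it concludes that the expected
best gradient norm has a limit of at most $\eta$, almost surely.

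That statement leaves open which variables are averaged. If all of them are,
the qualifier ``almost surely'' is redundant and the claim is
\begin{equation}\label{eq:mean}
  \lim_{l\to\infty}\E[R_l]\leq\eta .
\end{equation}
If only the test problem is averaged, the claim is
\begin{equation}\label{eq:as}
  \lim_{l\to\infty}R_l\leq\eta\quad\text{a.s.}
\end{equation}
We prove both.

\section{Convergence of Constrained Unrolled Optimizers}

We first write out the hypotheses, then state the convergence theorem, and
finally ask how small the limiting region can be.

\subsection{Probably Satisfied Constraints}\label{sec:assumptions}

\begin{assumption}\label{A1}
For every $\x$, the function $f(\cdot\,;\x)$ is $M$-Lipschitz.
\end{assumption}

\begin{assumption}\label{A2}
For each $l\geq1$ there is an event $A_l$ with
\[
  P(A_l)\geq1-\delta,\qquad \E\big[(C_l-\zeta)\one_{A_l}\big]\leq0 .
\]
\end{assumption}

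\begin{assumption}\label{A3}
The same holds given the past. That is, $(Z_l)$ is adapted to a filtration
$(\F_l)$, and for each $l\geq1$, almost surely,
\[
  P(A_l\,|\,\F_{l-1})\geq1-\delta,\quad
  \E\big[(C_l-\zeta)\one_{A_l}\,\big|\,\F_{l-1}\big]\leq0 .
\]
\end{assumption}

Assumption~\ref{A1} is part of \cite[Assumption~III.1]{hadou}.
Assumption~\ref{A2} is the feasibility hypothesis of the theorem, with $A_l$
the event that layer $l$ meets its constraint. It holds if $C_l\leq\zeta$ on
$A_l$, and also if $A_l$ is a training event on which the noise average of
$C_l$ is at most $\zeta$. It allows any dependence between layers.

Assumption~\ref{A3} is the form in which the almost-sure argument of
\cite[Appendix~A]{hadou} uses that hypothesis. The argument splits on $A_l$
and proceeds from the conditional inequality
\begin{equation}\label{eq:theirs}
  \E[Z_l\,|\,\F_{l-1}]\leq(1-\delta)\big((1-\epsilon)Z_{l-1}+\zeta\big)+\delta M .
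\end{equation}
Some such control of the dependence is unavoidable, because \eqref{eq:as} can
fail under Assumptions~\ref{A1} and~\ref{A2} alone
(Remark~\ref{rem:examples}).

\subsection{Convergence Guarantees}\label{sec:guarantees}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{A1} hold and put $b:=\zeta+\delta M$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{A2}, for every $l\geq0$,
\[
  \E[R_l]\leq\frac{b}{\epsilon}+\frac{M}{\epsilon(l+1)} .
\]
\item[(ii)] Under Assumption~\ref{A3},
\[
  \lim_{l\to\infty}R_l\leq\liminf_{l\to\infty}Z_l\leq\frac{b}{\epsilon}
  \quad\text{a.s.}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Since $b/\epsilon<\eta$, part (i) gives \eqref{eq:mean} and part (ii) gives
\eqref{eq:as}. Part (ii) also shows that, almost surely, $Z_l<\eta$ for
infinitely many $l$, which is the recurrence described in \cite{hadou}.

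The mechanism is as follows. While $Z_l$ stays above a level $c$, the sum
$C_1+\dots+C_n$ telescopes to at least $\epsilon cn-M$. Each term, however,
contributes at most $b$ on average. If $\epsilon c>b$, the stay can therefore
last at most $M/(\epsilon c-b)$ layers in expectation.

\begin{remark}\label{rem:variants}
Part (ii) also holds under two other ways of formalizing the hypothesis.
First, its proof uses Assumption~\ref{A3} only to get
$\E[C_l\,|\,\F_{l-1}]\leq b$. Inequality \eqref{eq:theirs} implies this
directly, so it may be assumed instead. Second, the product $(1-\delta)^L$ in
the discussion of \cite{hadou} suggests that $C_l\leq\zeta$ on mutually
independent events $A_l$ of probability at least $1-\delta$. In that case
$C_l\leq\zeta+M\one_{A_l^c}$, and (ii) follows on dividing \eqref{eq:sum}
below by $n$ and applying the strong law of large numbers to these
independent indicators.
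\end{remark}

\subsection{Size of the Near-Optimal Region}\label{sec:size}

The term $\delta M$ is the price of the layers that violate their
constraints. If we sum the increments of $e^{-\theta Z_l}$ for a large
$\theta$, the gain from a successful layer outweighs any loss from a failed
one, and this term disappears.

\begin{proposition}\label{prop:sharp}
Under Assumptions~\ref{A1} and~\ref{A3},
\[
  \lim_{l\to\infty}R_l\leq\liminf_{l\to\infty}Z_l\leq\frac{\zeta}{\epsilon}
  \quad\text{a.s.}
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

Thus, for a given margin, $\delta$ enters our bounds on the waiting time but
not the level that is eventually approached.

\begin{remark}\label{rem:examples}
Two examples delimit these results. Take $M=1$ and let $f$ be the scalar
Huber function, so that $|f'(y)|=\min\{|y|,1\}$. Let $y_0$ be standard
Gaussian, which makes $Z_0$ a constant in $(0,1)$. Let layer $l$ output its
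weight $w_l\in[0,1]$, so that $Z_l=w_l$ for $l\geq1$.

(a) Suppose $\zeta/\epsilon\leq Z_0$ and $w_l=\zeta/\epsilon$ for all $l$.
Then $C_l\leq\zeta$ always and $\liminf_l Z_l=\zeta/\epsilon$. The last
inequality in Proposition~\ref{prop:sharp} therefore cannot be improved.

(b) Suppose all weights are $0$ on an event $A$ of probability $1-\delta$ and
all are $1$ otherwise. Assumption~\ref{A2} holds with $A_l=A$ for any
$\zeta\geq0$. On $A^c$ we have $R_l=Z_0$ for every $l$, and $Z_0>\eta$ when
$\zeta$ and $\delta$ are small. Hence \eqref{eq:as} fails with probability
$\delta$.
\end{remark}

\section{Conclusions}

The convergence theorem for stochastically-descending unrolled networks
follows from adding their constraints, up to a fixed layer for the mean and
up to a first entrance for the almost-sure bound. No martingale convergence
theorem is needed, and the constant improves. The argument uses only that the
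constrained quantity lies in $[0,M]$, so it applies equally to descending
constraints on bounded distances or bounded nonnegative losses.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Assumption~\ref{A1} gives $0\leq Z_l\leq M$. Thus $C_l\leq M$, and
\begin{equation}\label{eq:split}
  C_l\leq\zeta+(C_l-\zeta)\one_{A_l}+M\one_{A_l^c}.
\end{equation}
Hence $\E[C_l]\leq b$ in case (i), and $\E[C_l\,|\,\F_{l-1}]\leq b$ in case
(ii). Summing $C_l=Z_l-Z_{l-1}+\epsilon Z_{l-1}$ gives, at every sample point
and for every $n\geq0$,
\begin{equation}\label{eq:sum}
  \epsilon\sum_{k=0}^{n-1}Z_k
  =Z_0-Z_n+\sum_{l=1}^{n}C_l
  \leq M+\sum_{l=1}^{n}C_l .
\end{equation}
By definition, $R_l$ is nonincreasing and $0\leq R_l\leq Z_k$ for $k\leq l$.
In particular, $\lim_l R_l$ exists and is at most $\liminf_l Z_l$.

(i) The left side of \eqref{eq:sum} is at least $\epsilon nR_{n-1}$ for
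$n\geq1$. Taking expectations gives $\epsilon n\,\E[R_{n-1}]\leq M+nb$, as
claimed.

(ii) Fix $c>b/\epsilon$ and $n\geq1$. Let $T$ be the first $k\geq0$ such that
$Z_k\leq c$ or $k=n$. Then $Z_k>c$ for $k<T$, and $\{T\geq l\}\in\F_{l-1}$.
Use \eqref{eq:sum} with $T$ in place of $n$ and take expectations:
\begin{equation}\label{eq:stop}
  \epsilon c\,\E[T]
  \leq M+\sum_{l=1}^{n}\E\big[C_l\one_{\{T\geq l\}}\big]
  \leq M+b\,\E[T],
\end{equation}
since $\sum_{l=1}^nP(T\geq l)=\E[T]$. If $Z_k>c$ for all $k$, then $T=n$, so
\begin{equation}\label{eq:never}
  n\,P(Z_k>c\text{ for all }k)\leq\E[T]\leq\frac{M}{\epsilon c-b}.
\end{equation}
As $n$ is arbitrary, this probability is zero. The same argument started at
any layer $m$ shows that, almost surely, $Z_k\leq c$ for some $k\geq m$.
Hence $\liminf_l Z_l\leq c$ almost surely. Now let $c$ decrease to
$b/\epsilon$ along a sequence.
\end{proof}

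\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
Fix $c>\zeta/\epsilon$ and $n\geq1$, define $T$ as in
Appendix~\ref{app:main}, and set
\[
  \theta:=\frac{2}{(1-\delta)(\epsilon c-\zeta)},\qquad
  V_l:=e^{-\theta Z_l}\in[e^{-\theta M},1].
\]
On $\{T\geq l\}$ we have
$Z_{l-1}-Z_l=\epsilon Z_{l-1}-C_l\geq\epsilon c-C_l$. Because
$e^t\geq\max\{t,0\}$, on this event
\[
  V_l\geq\theta V_{l-1}\big[(\epsilon c-\zeta)-(C_l-\zeta)\big]\one_{A_l}.
\]
Assumption~\ref{A3} then gives $\E[V_l\,|\,\F_{l-1}]\geq2V_{l-1}$ on
$\{T\geq l\}$. Summing the increments,
\begin{align*}
  1\geq\E[V_T-V_0]
  &=\sum_{l=1}^{n}\E\big[(V_l-V_{l-1})\one_{\{T\geq l\}}\big]\\
  &\geq e^{-\theta M}\,\E[T].
\end{align*}
So \eqref{eq:never} holds with $e^{\theta M}$ on the right. This bound does
not depend on $n$, and we conclude as in Appendix~\ref{app:main}, letting $c$
decrease to $\zeta/\epsilon$.
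\end{proof}

\begin{thebibliography}{99}

\bibitem{gregor}
K.~Gregor and Y.~LeCun, ``Learning fast approximations of sparse coding,'' in
\emph{Proc. Int. Conf. Machine Learning}, pp.~399--406, 2010.

\bibitem{monga}
V.~Monga, Y.~Li, and Y.~C. Eldar, ``Algorithm unrolling: Interpretable,
efficient deep learning for signal and image processing,'' \emph{IEEE Signal
Process. Mag.}, vol.~38, pp.~18--44, 2021.

\bibitem{hadou}
S.~Hadou, N.~NaderiAlizadeh, and A.~Ribeiro, ``Robust
stochastically-descending unrolled networks,'' arXiv:2312.15788, 2023.

\bibitem{chamon}
L.~F.~O. Chamon, S.~Paternain, M.~Calvo-Fullana, and A.~Ribeiro,
``Constrained learning with non-convex losses,'' \emph{IEEE Trans. Inf.
Theory}, vol.~69, 2023.

\bibitem{robbins}
H.~Robbins and D.~Siegmund, ``A convergence theorem for non negative almost
supermartingales and some applications,'' in \emph{Optimizing Methods in
Statistics}, pp.~233--257, Academic Press, 1971.

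\bibitem{surf}
S.~Hadou, N.~NaderiAlizadeh, and A.~Ribeiro, ``Stochastic unrolled federated
learning,'' arXiv:2305.15371, 2023.

\bibitem{porras}
J.~Porras-Valenzuela, S.~Hadou, and A.~Ribeiro, ``A constrained optimization
perspective of unrolled transformers,'' arXiv:2601.17257, 2026.

\bibitem{dual}
S.~Hadou and A.~Ribeiro, ``Unrolled neural networks for constrained
optimization,'' arXiv:2601.17274, 2026.

\bibitem{eksin}
C.~Eksin and A.~Ribeiro, ``Distributed network optimization with heuristic
rational agents,'' \emph{IEEE Trans. Signal Process.}, vol.~60, no.~10,
pp.~5396--5411, 2012.

\bibitem{foster}
F.~G. Foster, ``On the stochastic matrices associated with certain queuing
processes,'' \emph{Ann. Math. Statist.}, vol.~24, no.~3, pp.~355--360, 1953.

\bibitem{heyao}
J.~He and X.~Yao, ``Drift analysis and average time complexity of
evolutionary algorithms,'' \emph{Artificial Intelligence}, vol.~127, no.~1,
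pp.~57--85, 2001.

\bibitem{lengler}
J.~Lengler, ``Drift analysis,'' arXiv:1712.00964, 2017.

\bibitem{kotzing}
T.~K\"otzing and M.~S. Krejca, ``First-hitting times under additive drift,''
arXiv:1805.09415, 2018.

\bibitem{hajek}
B.~Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis
with applications,'' \emph{Adv. Appl. Probab.}, vol.~14, no.~3,
pp.~502--525, 1982.

\end{thebibliography}

\end{document}
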